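# Uniform and Convergent Expansions of the Marginal Likelihood for the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully Bayesian inference in the stochastic block model (SBM) rests on the joint marginal likelihood of the graph and the cluster assignments. Hayashi, Konishi and Kawamoto approximated its logarithm for a bounded number $K$ of clusters. Their stated error is $O(1/N_*)$, where $N_*$ is the smaller of the number of nodes and the squared size of the smallest non-empty cluster. We give expansions to all orders, uniformly over graphs, assignments and $K$, for non-conjugate and dependent priors. If the log-ratio of the prior to a conjugate prior has $r$ suitably bounded derivatives, the error is $O(K^2N_*^{-r/2})$, and a finer form of this bound is optimal. If the log-ratio is analytic, the error falls to $O(K^2e^{-cN_*})$, and a reweighted series converges geometrically to the exact value. As a consequence, we obtain an information criterion within $O(N^{-L})$ of the fully marginalized log-likelihood, for any $L$, every graph on $N$ nodes and every $K\le N$.

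## 1 Introduction

The SBM explains a graph by dividing its nodes into clusters whose members connect in the same way. A fully Bayesian treatment integrates out the model parameters. What remains is the joint marginal $p(X,Z)$ of the adjacency matrix $X$ and the assignments $Z$. It determines both the posterior of $Z$ and the evidence for the number of clusters.

For conjugate priors, $p(X,Z)$ has a closed form (McDaid et al., 2012; Côme and Latouche, 2015). For other priors it has to be approximated. The main theorem of Hayashi, Konishi and Kawamoto (2016), hereafter HKK, does so by Laplace's method and leads to their fully factorized information criterion. That theorem is of first order and needs $K=O(1)$. Its remainder is also not uniform over graphs, which matters because the criterion averages over all assignments. Recent high-dimensional Laplace expansions (Katsevich and Katsevich, 2026) reach all orders, but they need an interior maximum and, in the SBM, $K\ll\sqrt N$.

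In this paper, we expand around the conjugate posterior instead of a Gaussian. The resulting approximation has the following features.

- **Uniform.** The constants do not depend on the graph, the assignments or $K$. Biclusters with few or no edges are allowed.
- **Optimal.** For priors of finite smoothness, we give an error bound for each pair $(X,Z)$ and a lower bound of the same form for all local formulas.
- **Exponentially accurate.** For analytic priors, clusters of $C\sqrt{\log N}$ nodes suffice for an error of $O(1/N)$.
- **Convergent.** For analytic priors, a reweighted series converges once all cluster sizes exceed a constant. If $K$ is bounded, or the prior is close to conjugate, it converges for every $Z$.

Section 3.1 states these results, and Sections 3.2 and 4 transfer them to the full marginal and the posterior. The main new tool is Lemma 4, a dimension-free criterion for a partition function to have no complex zeros.

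**Notation.** The positive constants $C,c,\nu_0$ may change from line to line. They depend only on the parameters $a,A$ introduced below, and on $r$ under Assumption A1 or on $\rho$ under Assumption A2. We write $x\asymp y$ if $cy\le x\le Cy$. The Euclidean or Hermitian norm is $\|\cdot\|$, and $\|u\|_{L^q}=(\mathbb E\|u\|^q)^{1/q}$. The coefficient of $t^j$ in $f$ is $[t^j]f$.

## 2 Background

### 2.1 SBM

As in HKK, the graph is undirected and may have self-edges. Given $Z$, let $n_k$ be the size of cluster $k$. A bicluster $b=kl$, with $k\le l$, contains $m_b$ pairs of nodes, where $m_{kl}=n_kn_l$ for $k<l$ and $m_{kk}=n_k(n_k+1)/2$. Of these pairs, $e_b$ are edges and $f_b=m_b-e_b$ are not. The likelihood is

$$
p(X,Z\mid\Pi,\gamma)=\prod_k\gamma_k^{n_k}\prod_b\pi_b^{e_b}(1-\pi_b)^{f_b}.
$$

The natural parameters are $\theta_b=\log\{\pi_b/(1-\pi_b)\}$ and $\eta_k=\log(\gamma_k/\gamma_K)$. We put $M_*=\min\{n_k^2:n_k>0\}$ and $N_*=\min(N,M_*)$.

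### 2.2 Conjugate Priors

Fix $a>0$. Under the reference prior $p_0$, the $\pi_b$ are $\mathrm{Beta}(a,a)$ and $\gamma$ is $\mathrm{Dirichlet}(a,\dots,a)$, all independent. Then

$$
p_0(X,Z)=\frac{\Gamma(Ka)}{\Gamma(N+Ka)}\prod_k\frac{\Gamma(n_k+a)}{\Gamma(a)}\prod_b\frac{\mathrm B(e_b+a,f_b+a)}{\mathrm B(a,a)}. \tag{1}
$$

Any positive prior density can be written as $p_0e^g$, and its joint marginal is

$$
p(X,Z)=p_0(X,Z)\,\mathbb E\,e^{g}. \tag{2}
$$

Here $\mathbb E$ refers to the conjugate posterior, under which $\pi_b\sim\mathrm{Beta}(e_b+a,f_b+a)$ and $\gamma\sim\mathrm{Dirichlet}(n_1+a,\dots,n_K+a)$ are independent.

### 2.3 Laplace's Method on a Sparse Graph

Suppose that all $n_k,e_b,f_b$ are positive. Let $\mathrm{Lap}(Z)$ be the first-order Laplace approximation of $\log p(X,Z)$ in the natural parameters, taken at the maximum likelihood estimator. The formula in Theorem 1 of HKK then equals $\mathrm{Lap}(Z)$ up to a term that depends only on $N$ and $K$, and its stated error is $O(1/N_*)$. This error cannot be uniform.

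**Proposition 1.** *Let $K$ be fixed, $a=1$ and $g=0$. Put $S(n)=\log n!-\log\{\sqrt{2\pi n}\,(n/e)^n\}$. Then*

$$
\log p(X,Z)-\mathrm{Lap}(Z)=\sum_kS(n_k)+\sum_b\{S(e_b)+S(f_b)\}+O(1/N_*).
$$

*Proof.* Bicluster $b$ contributes $e_b!f_b!/(m_b+1)!$ to (1). Its Laplace approximation is $e_b^{e_b}f_b^{f_b}m_b^{-m_b}(2\pi e_bf_b/m_b^3)^{1/2}$. The logarithm of their ratio is $S(e_b)+S(f_b)-S(m_b)-\log(1+1/m_b)$. The Dirichlet factor similarly gives $\sum_kS(n_k)-S(N)-\sum_{k<K}\log(1+k/N)$. Finally, $S(n)=O(1/n)$. ∎

Take a bounded-degree graph with two equal clusters, each containing $\asymp N$ edges, so that $N_*=N$. The error is $O(1/N)$ if $\asymp N$ edges join the clusters. It tends to $S(1)\approx0.081$ if one edge joins them. We therefore keep (1) intact and expand only the expectation in (2).

## 3 Asymptotic Evaluation of Marginals

We write $\mathbb Ee^g=\mathbb Ee^{g(\xi)}$, where $\xi=(\xi_v)_{v\in V}$ has independent coordinates and $\xi_v$ takes values in a convex set $I_v$. Put

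$$
\mu_v=\mathbb E\xi_v,\qquad u_v=\xi_v-\mu_v,\qquad \sigma_v=\|u_v\|_{L^2}.
$$

Either of the following two systems of coordinates may be used. Each coordinate has an effective count $\nu_v$.

| System | $\xi_v$ | $I_v$ | $\nu_v$ | $\sigma_v^2$ |
|---|---|---|---|---|
| Mean | $\pi_b$ | $[0,1]$ | $m_b$ | $\asymp(e_b+1)(f_b+1)/(m_b+1)^3$ |
| Mean | the vector $\gamma$ | simplex | $N$ | $\le1/N$ |
| Natural | $\theta_b$ | $\mathbb R$ | $\min(e_b,f_b)$ | $\asymp1/(\nu_v+1)$ |
| Natural | $y_k$ | $\mathbb R$ | $n_k$ | $\asymp1/(\nu_v+1)$ |

Here the $e^{y_k}\sim\mathrm{Gamma}(n_k+a)$ are independent, and $g$ depends on $y$ through $\eta_k=y_k-y_K$. In both systems $|V|\le2K^2$.

### 3.1 Asymptotic Joint Marginal

Let $\nabla_v$ be the derivative in coordinate $v$. Let $A_{v_1\dots v_j}$ be the supremum over $\prod_vI_v$ of the operator norm of $\nabla_{v_1}\cdots\nabla_{v_j}g$. We use one of two assumptions, each with a constant $A>0$.

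**A1 (smooth prior).** The function $g$ is of class $C^r$, and $\sum_{v_2,\dots,v_j}A_{v_1\dots v_j}\le A$ for all $v_1$ and $1\le j\le r$.

**A2 (analytic prior).** For some $0<\rho\le1$, the function $g$ extends holomorphically to $\prod_vD_v$, and $\|\nabla_vg\|\le A$ there for every $v$. Here $D_v$ is the open $\rho$-neighborhood of $I_v$ in the complexification of its affine hull.

For bounded $K$, A1 only asks for bounded derivatives. For growing $K$, both assumptions allow $g$ to be of order $K^2$ and every pair of biclusters to interact. An example is

$$
g=\sum_b\varphi_1(\pi_b)+\frac1{K^2}\sum_{b,b'}\varphi_2(\pi_b,\pi_{b'})+\frac1K\sum_{j,k,l}\varphi_3(\pi_{jk},\pi_{kl},\pi_{lj})+\text{const}
$$

with arbitrary fixed polynomials $\varphi_i$. Such terms express shrinkage and transitivity. Independent Student or logistic priors on the $\theta_b$ satisfy both assumptions in natural coordinates.

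Choose a set $W\subseteq V$ of coordinates to expand, and let $x$ denote the values of the others. Define $\Phi_j^W$ by the formal Taylor expansion

$$
\log\mathbb E\exp g(\mu_W+tu_W,x)=\sum_{j\ge0}t^j\,\Phi_j^W(x). \tag{3}
$$

Each $\Phi_j^W$ is an explicit polynomial in the derivatives of $g$ and the moments of $u$ of order at most $j$; see (6). For scalar coordinates,

$$
\Phi_0^W=g,\qquad\Phi_1^W=0,\qquad\Phi_2^W=\tfrac12\sum_{v\in W}\sigma_v^2\{\partial_v^2g+(\partial_vg)^2\},
$$

all evaluated at $(\mu_W,x)$. Our approximation of order $r$ is

$$
J_r^W(Z)=\log p_0(X,Z)+\log\mathbb E\exp\sum_{j<r}\Phi_j^W(\xi_{V\setminus W}). \tag{4}
$$

For $W=V$, no integral remains and $J_r^V=\log p_0(X,Z)+\sum_{j<r}\Phi_j^V$. For smaller $W$, the remaining expectation plays the role of the integrals $P_{kl}$ and $Q_{\mathcal S}$ that HKK retain.

We also need a reweighted version. Put $\kappa=\rho/8$, $\zeta_0=1-e^{-1/\kappa}$ and

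$$
\omega_{j,r}=\sum_{i<r}\zeta_0^{\,i}\,[\zeta^i]\{-\kappa\log(1-\zeta)\}^j. \tag{5}
$$

These weights lie in $[0,1]$ and increase to $1$ with $r$. Let $\tilde J_r^W$ be (4) with $\omega_{j,r}\Phi_j^W$ in place of $\Phi_j^W$.

Our main result is the following. Its proof is given in Appendix A.

**Theorem 1.** *Let $N,K,X,Z$ and $W$ be arbitrary, and put $\nu_*=\min_{v\in W}\nu_v$.*

**(a)** *Assume A1 with $r\ge2$. In natural coordinates, assume also $\nu_*\ge\nu_0$. Then*

$$
|\log p(X,Z)-J_r^W(Z)|\le C\sum_{v\in W}\sigma_v^r .
$$

**(b)** *Assume A2 in either system, and $\nu_*\ge\nu_0$. For $1\le r\le c\nu_*$,*

$$
|\log p(X,Z)-J_r^W(Z)|\le CK^2\Big(\frac{Cr}{\nu_*}\Big)^{r/2}.
$$

*For $r=\lfloor c\nu_*\rfloor$, the error is at most $CK^2e^{-c\nu_*}$.*

**(c)** *Assume A2 in mean coordinates, and one of the following:*

1. *$\nu_*\ge\nu_0$;*
2. *$A\le A_0$, where $A_0>0$ depends only on $\rho$;*
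3. *$\rho A|W|\le1$.*

*Then, for every $r\ge1$,*

$$
|\log p(X,Z)-\tilde J_r^W(Z)|\le CK^2e^{-cr}.
$$

To compare with HKK, use mean coordinates and leave out of $W$ only the biclusters with $m_b=0$, which do not enter the likelihood. Then $\nu_*\ge N_*/2$, however few edges the graph has. Part (a) gives the error $CK^2N_*^{-r/2}$. Its lowest case, $r=2$ and $K=O(1)$, is the rate stated by HKK, now uniform in $X$ and $Z$.

Part (b) replaces $1/N_*$ by $K^2e^{-cN_*}$. An error of $O(1/N)$ thus requires clusters of only $C\sqrt{\log N}$ nodes, whereas the rate $1/N_*$ requires $\sqrt N$ nodes. In particular, $K$ can be as large as $cN/\sqrt{\log N}$.

Part (c) needs no large sample limit. For bounded $K$, condition 3 can always be arranged by decreasing $\rho$. Under condition 2 or 3 we may take $W=V$, and obtain the integral-free identity

$$
\log p(X,Z)=\log p_0(X,Z)+\lim_{r\to\infty}\sum_{j<r}\omega_{j,r}\Phi_j^V
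$$

for every $(X,Z)$, including assignments with empty or singleton clusters. Under condition 1, the same identity holds for arbitrary $K$ and $A$ once all cluster sizes exceed a constant.

We next show that the bound in (a) cannot be improved. Let $\sigma_v^0$ be the standard deviation of $\xi_v$ under $p_0$.

**Theorem 2.** *Let $U$ be a set of bicluster coordinates, to which $\gamma$ may be added in the mean system. Choose points $z_v\in I_v$, and put $\tau_v=\|\xi_v-z_v\|_{L^2}\ge\sigma_v$. Suppose that $\tau_v\le c\sigma_v^0$ for all $v\in U$. Then there is a probability density $p_0e^g$ satisfying A1 such that $g$ vanishes in a neighborhood of $\{\xi_U=z_U\}$ and*

$$
\log p(X,Z)-\log p_0(X,Z)\ge c\sum_{v\in U}\tau_v^r .
$$

Call a formula *local* if it uses the prior only in arbitrarily small neighborhoods of $\{\xi_U=z_U\}$. A local formula cannot distinguish the two priors in Theorem 2, even from derivatives of all orders. It therefore errs by at least half of the displayed amount on one of them. For $z=\mu$, the hypothesis holds for every bicluster with $\nu_b\ge C$, and for $\gamma$ if $N\ge CK$.

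The two theorems determine how many clusters a given smoothness supports.

**Corollary 1.** *Use mean coordinates and fix $r\ge2$. Suppose that all cluster sizes are within a constant factor of $N/K$, and that $N/K\to\infty$. The worst-case error of $J_r^V$ under A1 tends to zero if and only if*

- *$K=o(N^{r/(r+2)})$, for graphs with all $e_b/m_b$ bounded away from $0$ and $1$;*
- *$K=o(N^{r/(r+1)})$, for graphs of bounded degree.*

*Outside these ranges, no formula that is local at $\mu$ has vanishing worst-case error.*

For fixed $K$, the derivatives of $g$ need not be bounded. In the next statement, constants may depend on $K$, the prior and the quantities fixed in the hypotheses.

**Corollary 2.** *Use natural coordinates, fix $K$ and $r\ge2$, and let $g$ be of class $C^r$.*

**(a)** *If the maximum likelihood estimator of $(\theta,\eta)$ stays in a fixed compact set, the error of $J_r^V$ is $O(N^{-r/2})$.*

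**(b)** *Suppose that $g$ and its derivatives up to order $r$ grow at most polynomially, and that $\|(\theta,\eta)\|>R$ has prior probability $O(e^{-R^c})$. This covers every nondegenerate Gaussian prior. Fix $0<\varepsilon\le1$, take $W=\{v:\nu_v\ge N^\varepsilon\}$, and compute $J_r^W$ after smoothly cutting off $g$ at radius $(\log N)^C$. Then the error is $O((\log N)^{C'}N^{-\varepsilon r/2})$, uniformly in $X$ and $Z$.*

### 3.2 Asymptotic Marginal Likelihood

Let $H$ denote entropy. For an approximation $J$ of $\log p(X,Z)$, define the criterion

$$
\mathrm{IC}(K)=\max_q\{\mathbb E_q[J(Z)]+H(q)\}=\log\sum_Ze^{J(Z)} .
$$

Fix $L>0$. We use one of two choices of $J$.

- Under A1, fix $\varepsilon>0$ and suppose that $r\ge2(L+2)/\varepsilon$ and $r\geq 2$. Take $J=J_r^W$ with $W=\{v:\nu_v\ge N^\varepsilon\}$.
- Under A2 in mean coordinates, take $J=\tilde J_r^W$ with $r=\lceil C(L+2)\log N\rceil$ and $W=\{v:\nu_v\ge\nu_0\}$. If $A\le A_0$ or $\rho A|V|\le1$, take $W=V$ instead.

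**Corollary 3.** *With either choice, uniformly over all graphs $X$ and all $K\le N$,*

$$
\log p(X\mid K)=\mathrm{IC}(K)+O(N^{-L}).
$$

*The same holds if the maximum over $q$ is replaced by the value at the posterior $p^*(Z)=p(Z\mid X)$.*

*Proof.* By Theorem 1, $|\log p(X,Z)-J(Z)|=O(N^{-L})$ uniformly in $Z$. Exponentiating and summing gives the first claim. The second follows from $\log p(X\mid K)=\mathbb E_{p^*}[\log p(X,Z)]+H(p^*)$. ∎

The corresponding corollary of HKK has error $O(1)$. It states $O(1/N)$ under the further assumption that the posterior rarely produces small clusters. Corollary 3 makes no assumption on the posterior or on how the graph was generated.

## 4 Posterior Inference and Model Selection

The maximizer in $\mathrm{IC}(K)$ is $q^*(Z)\propto e^{J(Z)}$. Since the error is uniform in $Z$, it approximates the posterior in relative terms.

**Corollary 4.** *Suppose that the priors for $K=1,\dots,N$ satisfy the assumptions of Corollary 3 with common constants. Let $p(K)$ be any positive prior on $\{1,\dots,N\}$, and put $q^*(K,Z)\propto p(K)e^{J(Z)}$. Then, uniformly in $X$, $K$ and $Z$,*

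$$
q^*(K,Z)=p(K,Z\mid X)\{1+O(N^{-L})\}.
$$

*Proof.* Each unnormalized weight has relative error $O(N^{-L})$, and hence so does their sum. ∎

Thus the criterion and the exact Bayesian procedure can rank two models differently only if their posterior odds are $1+O(N^{-L})$.

## 5 Related Work

**Bayesian Methods.** Daudin et al. (2008) introduced the integrated classification likelihood for the SBM. HKK built on factorized asymptotic Bayesian inference (Fujimaki and Morinaga, 2012). The variational form of our criterion, and the idea of retaining exact integrals for degenerate biclusters, are taken from their paper. Formula (1) is the collapsed likelihood of McDaid et al. (2012) and Côme and Latouche (2015). Under conjugate priors, Cerqueira and Leonardi (2020) proved consistency of a penalized marginal likelihood. Metodiev et al. (2026) estimate the marginal likelihood by simulation.

**Laplace Expansions.** Expansions of the logarithm in growing dimension go back to Shun and McCullagh (1995). For $d$ parameters and large parameter $\lambda$, Katsevich (2024) proved an expansion when $d^2\ll\lambda$. Katsevich and Katsevich (2026) obtained the remainder $d^{L+1}/\lambda^L$, which is sharp in their general class and requires $d\ll\lambda$. A balanced dense SBM has $d\asymp K^2$ and $\lambda\lesssim(N/K)^2$, so this requires $K\ll\sqrt N$. We pass that threshold by using the product form of the likelihood and coordinatewise bounds on $g$.

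Dimension-uniform expansions under such coordinatewise bounds originate in semiclassical analysis (Helffer and Sjöstrand, 1992; Sjöstrand, 2000), where there is one small parameter and a nondegenerate well. Exponential accuracy by optimal truncation is classical in fixed dimension.

The closest precedent for Lemma 2 is Isaev (2025). He bounds the remainder of a cumulant series by conditioning on one variable at a time, in terms of worst-case mixed differences. Our bound uses the moments of each coordinate and does not need those differences to be small. This is what gives the sharp sparse rate.

**Zeros of Partition Functions.** The summation (5) is Barvinok's (2016) interpolation device, and our induction on the set of integrated variables also follows his work. Barvinok (2024) proves zero-freeness for sums of Lipschitz terms that each involve few variables. He also shows that a Lipschitz bound on the original product space alone gives no dimension-free region. Liu et al. (2024) introduced complex Glauber dynamics to prove zero-freeness for discrete models, using a percolation argument. Lemma 4 lets such dynamics act on holomorphic functions. Positivity of real parts then replaces the percolation argument, and no sparsity of the interactions is needed.

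Table 1 summarizes the results for the joint marginal.

*Table 1. Approximations of $\log p(X,Z)$. The last three rows refer to mean coordinates.*

| Method | Prior | $K$ | Error | Uniform in $X$ |
|---|---|---|---|---|
| Formula (1) | conjugate | any | $0$ | yes |
| HKK | smooth | $O(1)$ | $N_*^{-1}$, as stated | no |
| Theorem 1(a) | A1 | any | $K^2N_*^{-r/2}$ | yes |
| Theorem 1(b) | A2 | any | $K^2e^{-cN_*}$ | yes |
| Theorem 1(c) | A2 and one of 1–3 | any | $K^2e^{-cr}$ for all $r$ | yes |

## 6 Discussion

Our results concern the integration over parameters. They do not make the sum over $Z$ tractable, and they do not assert that the Bayesian choice of $K$ recovers a true value. For growing $K$ and priors far from conjugate, an integral remains over the biclusters with boundedly many pairs. Gaussian priors on the natural parameters are covered only for fixed $K$. We have not optimized the constants, and the convergence rate in Theorem 1(c) can be slow when $\rho$ is small.

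## Appendix A. Proof of Theorem 1

It suffices to bound the error in $\log\mathbb E\exp g(\xi_W,x)$ uniformly in the real value $x$ of the other coordinates. We can then exponentiate, average over $x$ and use (2). Fixing $x$ preserves A1 and A2, so we regard $g$ as a function of the coordinates in $W$ only. We may assume $W\neq\emptyset$. The normalization of the prior is not used.

### A.1 Moments

**Lemma 1.** *For all values of the counts, including zero, and all $q\ge1$, we have $\|u_v\|_{L^q}\le C_q\sigma_v$. If $\nu_v\ge1$, then*

$$
\|u_v\|_{L^q}\le C\big(\sqrt{q/\nu_v}+q/\nu_v\big),\qquad
\mathbb Ee^{B\|u_v\|}\le1+CB/\sqrt{\nu_v}\quad(0\le B\le c\sqrt{\nu_v}).
$$

*Here $C,c$ depend only on $a$, and $C_q$ only on $a$ and $q$.*

*Proof.* The last bound follows from the preceding one by expanding the exponential.

*Mean coordinates.* A Dirichlet vector $\xi$ whose parameters sum to $n$ satisfies the integration by parts identity

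$$
n\,\mathbb E[u\cdot\nabla f(\xi)]=\mathbb E\operatorname{tr}\{(\operatorname{diag}\xi-\xi\xi^\top)\nabla^2f(\xi)\}.
$$

The matrix in parentheses is positive semidefinite with trace at most $1$. Taking $f=\|u\|^{2k}$ gives $n\mathbb E\|u\|^{2k}\le(2k-1)\mathbb E\|u\|^{2k-2}$. Hence $\|u\|_{L^{2k}}^2\le2k/n$. This proves the second bound, for Beta variables as well.

For a Beta variable the identity gives $n\mathbb Eu^{2k}=(2k-1)\mathbb E[\xi(1-\xi)u^{2k-2}]$. Since $\xi(1-\xi)\le\mu(1-\mu)+|u|$, the number $s=\|u\|_{L^{2k}}$ satisfies $ns^2\le2k\{\mu(1-\mu)+s\}$. Therefore

$$
s\le\sqrt{2k\mu(1-\mu)/n}+2k/n.
$$

Both shape parameters are at least $a$, so $\sigma^2=\mu(1-\mu)/(n+1)\ge c/n^2$. This proves the first bound. For $\gamma$, apply it to the Beta marginals and use $\|u\|_{L^{2k}}^2\le\sum_l\|u_l\|_{L^{2k}}^2$.

*Natural coordinates.* Let $e^y\sim\mathrm{Gamma}(\alpha)$ with $\alpha\ge a$, and let $\psi$ be the digamma function. Then $u=y-\psi(\alpha)$ has variance $\psi'(\alpha)\asymp1/\alpha$. For $|t|\le\alpha/2$,

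$$
\log\mathbb Ee^{tu}=\log\Gamma(\alpha+t)-\log\Gamma(\alpha)-t\psi(\alpha)\le Ct^2/\alpha .
$$

Chernoff's bound gives $\mathbb P(|u|>x)\le2e^{-c\alpha\min(x^2,x)}$, so $\|u\|_{L^q}\le C(\sqrt{q/\alpha}+q/\alpha)$. Both bounds follow for $y_k$. They also follow for $\theta_b$, which is a difference of two independent variables of this kind. ∎

### A.2 Smooth Priors

**Lemma 2.** *Assume A1. There is $B=B(A,r)\ge1$ with the following property. Suppose that the $\xi_v$ are independent, $s_v:=\|u_v\|_{L^{2r}}\le2$ and $\mathbb Ee^{2B\|u_v\|}\le e^{4B}$ for all $v\in W$. Then*

$$
\Big|\log\mathbb Ee^{g(\xi)}-\sum_{j<r}\Phi_j^W\Big|\le C\sum_{v\in W}s_v^r .
$$

*Proof.* **Step 1: connected lists.** Consider ordered lists of nonempty tuples of indices from $W$, with total length at most $r$. Join two tuples if they share an index, and call the list connected if the resulting graph is connected. The weight of a list is the product of $A_{v_1\dots v_i}$ over its tuples.

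The connected lists containing a given $v$ have total weight at most $C$. To see this, specify the lengths of the tuples, a position of $v$, a spanning tree, and the positions of a shared index for each edge of the tree. There are at most $C$ such choices. Root the tree at the tuple containing that position of $v$, and sum from the leaves to the root. Each tuple has one prescribed index when it is summed, so it contributes at most $A$.

Let $T(v,v')$ be the total weight of the connected lists containing both $v$ and $v'$. The matrix $T$ is symmetric, and its row sums are at most $C$. Define $w_v^r=\sum_{v'}T(v,v')s_{v'}^r$. Then

$$
w_v\le C,\qquad\sum_vw_v^r\le C\sum_vs_v^r .
$$

**Step 2: derivatives of the coefficients.** For $S\subseteq W$ and $1\le j<r$, the cumulant expansion of (3) reads

$$
\Phi_j^S=\sum_{q=1}^j\frac1{q!}\sum_{\substack{j_1+\dots+j_q=j\\ j_p\ge1}}\operatorname{cum}(Y_{j_1},\dots,Y_{j_q}),\qquad
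Y_i=\frac1{i!}\sum_{v_1,\dots,v_i\in S}\nabla_{v_1}\!\cdots\nabla_{v_i}g\,[u_{v_1},\dots,u_{v_i}]. \tag{6}
$$

The derivatives are taken at $(\mu_S,x)$, where $x$ denotes the coordinates outside $S$. We claim that, uniformly in $S$ and $x$,

$$
\|\nabla_v^i\Phi_j^S\|\le Cw_v^{\,j}\qquad(v\notin S,\ i\ge1,\ i+j\le r). \tag{7}
$$

For $j=0$ this follows from A1. For $j\ge1$, expand (6) by multilinearity into cumulants indexed by lists of tuples. The cumulant of a disconnected list vanishes by independence. By the Leibniz rule, applying $\nabla_v^i$ distributes $i$ copies of $v$ among the tuples. The result is a connected list of length $i+j$ that contains $v$.

By Hölder's inequality, the corresponding cumulant is at most $C$ times the weight of this list times the product of $s_{v'}$ over the $j$ original positions. That product is at most the sum of $s_{v'}^j$ over the indices in the list. Hence

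$$
\|\nabla_v^i\Phi_j^S\|\le C\sum_{v'}T(v,v')s_{v'}^j .
$$

Hölder's inequality and the bound on the row sums of $T$ now give (7).

Write $\Phi^S=\sum_{j<r}\Phi_j^S$. By (7), $\|\nabla_v\Phi^S\|\le B$ for some $B=B(A,r)\ge1$. This is the constant in the lemma. So far we have used only $s_v\le2$.

**Step 3: integrating one coordinate.** Fix $S$, $v\notin S$ and the coordinates outside $S\cup\{v\}$. Put

$$
h=\Phi^S(\mu_v+u_v)-\Phi^S(\mu_v),\qquad y=w_v+\|u_v\|,\qquad\tau=w_v+s_v,
$$

$$
Q(t)=\sum_{i\ge1,\ j\ge0,\ i+j<r}\frac{t^{i+j}}{i!}\nabla_v^i\Phi_j^S(\mu_v)[u_v^{\otimes i}].
$$

By (7) and Taylor's theorem,

$$
|[t^k]Q|\le Cy^k,\qquad|h-Q(1)|\le Cy^r,\qquad|h|\le B\|u_v\| .
$$

It follows that

$$
\Big|e^h-\sum_{k<r}[t^k]e^{Q(t)}\Big|\le Cy^re^{B\|u_v\|}.
$$

For $y\le1$ this is Taylor's theorem for the exponential. For $y>1$ each term on the left satisfies the bound separately.

Put $c_k=\mathbb E[t^k]e^{Q(t)}$, so that $c_0=1$ and $|c_k|\le C\tau^k$. By the Cauchy–Schwarz inequality, $\mathbb Ee^h=\sum_{k<r}c_k+O(\tau^r)$. Consequently,

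$$
\log\mathbb Ee^h=\sum_{k<r}[t^k]\log\Big(\sum_{l<r}c_lt^l\Big)+O(\tau^r). \tag{8}
$$

For $\tau$ below a small constant, (8) follows by expanding the logarithm. For larger $\tau$ it is immediate, because $|\log\mathbb Ee^h|\le2B$ and the sum is bounded.

Averaging over $u_{S\cup\{v\}}$ is the same as averaging over $u_S$ and then over $u_v$. Applied to the formal series (3), this says that

$$
\sum_{k<r}t^k\Phi_k^{S\cup\{v\}}\equiv\sum_{k<r}t^k\Phi_k^S(\mu_v)+\log\sum_{l<r}c_lt^l\pmod{t^r}.
$$

Combining this identity with (8), we obtain

$$
\big|\log\mathbb E_{\xi_v}\exp\Phi^S-\Phi^{S\cup\{v\}}\big|\le C(w_v+s_v)^r, \tag{9}
$$

uniformly in the remaining coordinates.

**Step 4: telescoping.** Add the elements of $W$ to $S$ one at a time. The quantity $\log\mathbb E\exp\Phi^S(\xi_{W\setminus S})$ starts at $\log\mathbb Ee^g$ and ends at $\Phi^W$. By (9) and Step 1, it changes by at most $C\sum_v(w_v+s_v)^r\le C\sum_vs_v^r$ in total. ∎

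*Proof of Theorem 1(a).* In mean coordinates, $\|u_v\|\le2$, so Lemma 2 applies. In natural coordinates, it applies by Lemma 1 once $\nu_0$ is large. In both cases $s_v\le C\sigma_v$ by Lemma 1. ∎

### A.3 A Zero-Free Region

From now on, assume A2. Let $D_v'$ be the closed $\rho/2$-neighborhood of $I_v$. Both $D_v$ and $D_v'$ are convex. Put $d(z)=\|z-\mu_v\|$ and $\beta=4/\rho$.

Let $\ell$ be a complex measure on $D_v'$ with $\ell(1)=1$ and $\int e^{Ad}\,\mathrm d|\ell|<\infty$. We call $\ell$ *stable* if there is $\delta>0$ such that

$$
|\ell(e^h)-1|\le\tfrac12,\qquad\operatorname{Re}\frac{\ell(fe^h)}{\ell(e^h)}\ge\delta\operatorname{Re}f(\mu_v) \tag{10}
$$

for all holomorphic $h,f$ on $D_v$ such that $h(\mu_v)=0$, $\|\nabla h\|\le A$, $f$ is bounded and $\operatorname{Re}f\ge0$.

**Lemma 3.** *(i) If $\ell(1)=1$ and $\int(e^{(A+\beta)d}-1)\,\mathrm d|\ell|\le1/4$, then $\ell$ is stable.*

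*(ii) In mean coordinates, if $A\le A_0(\rho)$, every probability measure on $D_v'$ is stable.*

*Proof.* The open ball of radius $\rho/2$ around a point of $D_v'$ lies in $D_v$. Carathéodory's inequality for functions with nonnegative real part therefore gives $\|\nabla f\|\le\beta\operatorname{Re}f$ on $D_v'$. Integrating along the segment from $\mu_v$ to $z$, we get

$$
\operatorname{Re}f(z)\ge e^{-\beta d(z)}\operatorname{Re}f(\mu_v),\qquad
|f(z)-f(\mu_v)|\le(e^{\beta d(z)}-1)\operatorname{Re}f(\mu_v). \tag{11}
$$

Also $|h|\le Ad$.

In case (i), these bounds give $|\ell(e^h)-1|\le1/4$ and $|\ell((f-f(\mu_v))e^h)|\le\frac14\operatorname{Re}f(\mu_v)$. Thus (10) holds with $\delta=2/3$.

In case (ii), $d\le2$ on $D_v'$. Suppose that $\epsilon=e^{2A}-1\le1/2$. Then $|\ell(e^h)-1|\le\epsilon$. The measure $e^h\ell/\ell(e^h)-\ell$ has mass zero and total variation at most $4\epsilon$. By (11), the second inequality in (10) holds with $\delta=e^{-2\beta}-4\epsilon e^{2\beta}$, which is positive for small $A$. ∎

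**Lemma 4.** *Let $\ell_v$, $v\in W$, be stable. For $S\subseteq W$, let $\Xi_S=\int e^g\prod_{v\in S}\mathrm d\ell_v$, a holomorphic function on $\prod_{v\in W\setminus S}D_v$. Then $\Xi_S$ has no zeros, and $\|\nabla_v\Xi_S\|\le A|\Xi_S|$ for every $v\in W\setminus S$.*

*Proof.* Fix the coordinates outside $S$. For bounded holomorphic $f$ on $D_S=\prod_{v\in S}D_v$, put

$$
\mathcal I(f)=\int fe^g\prod_{v\in S}\mathrm d\ell_v .
$$

The integral converges absolutely by the gradient bound on $g$. We first show that

$$
|\mathcal I(f)|\le|\mathcal I(1)|\,\sup_{D_S}|f| . \tag{12}
$$

For $v\in S$, define $P_vf=\ell_v(fe^g)/\ell_v(e^g)$, integrating only coordinate $v$. Apply (10) with $h=g-g|_{z_v=\mu_v}$. The first inequality shows that $P_vf$ is again bounded and holomorphic on $D_S$. Clearly $P_v1=1$, and $\mathcal I(P_vf)=\mathcal I(f)$ by Fubini's theorem.

Write $f\succeq f'$ if $\operatorname{Re}f\ge\operatorname{Re}f'$ on $D_S$. Take $\delta\in(0,1)$ that works in (10) for all $v$. If $f\succeq0$, then

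$$
P_vf\succeq\delta f|_{z_v=\mu_v}\succeq0 .
$$

In particular, the linear operator $P_v$ preserves $\succeq$. Let $P$ be the product of the $P_v$, $v\in S$, in a fixed order. By induction, $f\succeq0$ implies $Pf\succeq\delta^{|S|}f(\mu_S)$.

For general $f$, let $m$ and $M$ be the infimum and supremum of $\operatorname{Re}f$. Applying the last inequality to $f-m$ and $M-f$ gives

$$
m+\delta^{|S|}\{\operatorname{Re}f(\mu_S)-m\}\le\operatorname{Re}Pf\le M-\delta^{|S|}\{M-\operatorname{Re}f(\mu_S)\}.
$$

Hence the ranges of $\operatorname{Re}P^nf$ lie in nested intervals whose lengths tend to zero. The same is true for $e^{i\phi}f$, for every real $\phi$. So $P^nf$ converges uniformly to a constant $c_f$ with $|c_f|\le\sup|f|$. Since $\mathcal I(f)=\mathcal I(P^nf)\to c_f\,\mathcal I(1)$, we obtain (12). The speed of this convergence depends on $|S|$, but (12) does not.

For $v\notin S$, take $f$ in (12) to be a derivative of $g$ in a unit direction of coordinate $v$. This gives $\|\nabla_v\Xi_S\|\le A|\Xi_S|$.

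We prove nonvanishing by induction on $|S|$, starting from $\Xi_\emptyset=e^g$. Suppose that $\Xi_S$ has no zeros. Let $v\notin S$, and fix the coordinates outside $S\cup\{v\}$. On the convex set $D_v$ we can write $\Xi_S(z)=\Xi_S(\mu_v)e^{h(z)}$, with $h$ holomorphic, $h(\mu_v)=0$ and $\|\nabla h\|\le A$. By (10),

$$
\Big|\frac{\Xi_{S\cup\{v\}}}{\Xi_S(\mu_v)}-1\Big|=|\ell_v(e^h)-1|\le\tfrac12 . \tag{13}
$$

Thus $\Xi_{S\cup\{v\}}\ne0$. ∎

We use the lemma in the following form. Suppose that the stable measures depend on a complex parameter $t$ in such a way that each $\Xi_S$ is holomorphic in $t$. Add the coordinates one at a time, keeping the others at their means. Let $F(t)$ be $g(\mu)$ plus the sum of the principal logarithms of the ratios in (13). Then $F$ is holomorphic, and

$$
e^{F(t)}=\Xi_W(t),\qquad|F(t)-g(\mu)|\le|W| . \tag{14}
$$

### A.4 Analytic Priors

*Proof of Theorem 1(b).* By Lemma 1, for $r\le\nu_*$ we have $\|u_v\|_{L^{2r}}\le s:=C\sqrt{r/\nu_*}$. For holomorphic $f$ on $D_v$, define

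$$
\ell_{v,t}(f)=\sum_{j<r}\frac{t^j}{j!}\,\mathbb E\,\nabla^jf(\mu_v)[u_v^{\otimes j}].
$$

For $u\neq0$, Cauchy's formula gives

$$
\frac1{j!}\nabla^jf(\mu_v)[u^{\otimes j}]=\Big(\frac{2\|u\|}\rho\Big)^j\frac1{2\pi}\int_0^{2\pi}f\Big(\mu_v+\frac{\rho e^{i\phi}u}{2\|u\|}\Big)e^{-ij\phi}\,\mathrm d\phi .
$$

So $\ell_{v,t}$ is the point mass at $\mu_v$ plus a complex measure of mass zero on the sphere $\{d=\rho/2\}$. The latter has total variation at most $\sum_{j\ge1}(2|t|s/\rho)^j$. By Lemma 3(i), $\ell_{v,t}$ is stable for $|t|<R:=c_1/s$, where $c_1=c_1(A,\rho)\le\rho/2$. For $r\le c\nu_*$ with $c$ small, we have $R\ge2$.

For these measures, each $\Xi_S$ is a polynomial in $t$. Moreover, $\Xi_W(t)$ agrees modulo $t^r$ with the formal series of $\mathbb Ee^{g(\mu+tu)}$. Hence $[t^j]F=\Phi_j^W$ for $j<r$. By (14) and Cauchy's estimates,

$$
\Big|\log|\Xi_W(1)|-\sum_{j<r}\Phi_j^W\Big|\le2|W|R^{-r}. \tag{15}
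$$

We now replace each $\ell_{v,1}$ by the law of $\xi_v$, one coordinate at a time. These laws are stable by Lemmas 1 and 3(i), provided $\nu_0$ is large. At the step for $v$, integrate out all other coordinates. By Lemma 4, the result is a nonzero constant times $e^{h}$, where $h(\mu_v)=0$ and $\|\nabla h\|\le A$ on $D_v$. The replacement thus multiplies the total integral by

$$
\mathbb Ee^{h(\xi_v)}\big/\ell_{v,1}(e^h).
$$

Both the numerator and the denominator have modulus at least $1/2$.

The $j$th Taylor term of $e^{h(\mu_v+u)}$ has modulus at most $e^A(\|u\|/\rho)^j$. The remainder after the terms $j<r$ is therefore at most

$$
3e^{A(1+\|u\|)}(2\|u\|/\rho)^r .
$$

For $\|u\|\le\rho/2$ this follows by summing the tail. For $\|u\|>\rho/2$ it follows by bounding $e^h$ and the $r$ terms separately. By the Cauchy–Schwarz inequality and Lemma 1,

$$
|\mathbb Ee^{h(\xi_v)}-\ell_{v,1}(e^h)|\le C(2s/\rho)^r\le CR^{-r}.
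$$

So each replacement changes the logarithm of the modulus by at most $CR^{-r}$. Together with (15), the total error is at most $C|W|R^{-r}\le CK^2(Cr/\nu_*)^{r/2}$. For the last assertion, decrease $c$ so that $Cc\le e^{-2}$, and take $\nu_0\ge1/c$. ∎

*Proof of Theorem 1(c).* Let $\Omega$ be the open $\rho/4$-neighborhood of $[0,1]$ in $\mathbb C$. For $t\in\Omega$, let $\ell_{v,t}$ now be the law of $\mu_v+tu_v$. It is supported in $D_v'$, because $I_v$ is convex and $\|u_v\|\le2$. We claim that $\mathbb Ee^{g(\mu+tu)}$ has a holomorphic logarithm $F$ on $\Omega$ with

$$
F(0)=g(\mu),\qquad|F-g(\mu)|\le C|W| .
$$

Under condition 1, the measures are stable by Lemmas 1 and 3(i), since $|t|\le2$. Under condition 2, they are stable by Lemma 3(ii). In both cases (14) proves the claim.

Under condition 3, let $t_0\in[0,1]$ be nearest to $t$. Then $g(\mu+tu)$ is within $A|W|\rho/2\le1/2$ of the real number $g(\mu+t_0u)$, which is within $2A|W|$ of $g(\mu)$. The integrand therefore has argument in $[-1/2,1/2]$, and the principal logarithm has the required properties.

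In all cases $[t^j]F=\Phi_j^W$ for every $j$. Put

$$
t(\zeta)=-\kappa\log(1-\zeta),\qquad\zeta_1=1-e^{-1-1/\kappa}>\zeta_0 .
$$

For $|\zeta|<\zeta_1$ we have $|\operatorname{Im}t|\le\kappa\pi/2$ and $-\kappa\log2\le\operatorname{Re}t\le1+\kappa$. So $t(\zeta)$ is at distance less than $2\kappa=\rho/4$ from $[0,1]$, and lies in $\Omega$. Also $t(0)=0$ and $t(\zeta_0)=1$. Cauchy's estimates for $F\circ t$ give

$$
\Big|F(1)-\sum_{i<r}\zeta_0^{\,i}\,[\zeta^i]F(t(\zeta))\Big|\le C|W|(\zeta_0/\zeta_1)^r .
$$

By (5), the sum equals $\sum_{j<r}\omega_{j,r}\Phi_j^W$. Taking real parts completes the proof. ∎

## Appendix B. Proof of Theorem 2

Fix $v\in U$ with $\tau=\tau_v>0$, and omit the index. Let $\mathbb P_0$ and $\mathbb E_0$ refer to $p_0$. By Lemma 1,

$$
\|\xi-z\|_{L^4}\le C\sigma+\|\mu-z\|\le C\tau .
$$

The Paley–Zygmund inequality gives $\mathbb P(\|\xi-z\|\ge\tau/2)\ge c_1$, where $c_1\in(0,1)$ depends only on $a$. The same argument with zero counts gives $\mathbb P_0(\|\xi-z\|\ge\sigma^0/2)\ge c_1$.

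Let $\chi$ be a smooth radial function with a fixed profile and values in $[0,1]$, equal to $0$ for $\|x\|\le1/4$ and to $1$ for $\|x\|\ge1/2$. The operator norms of its derivatives are bounded independently of the dimension. Put $R=\sqrt{32}/c_1$ and

$$
\chi_1(x)=\chi\Big(\frac{x-z}\tau\Big),\qquad\chi_2(x)=\chi\Big(\frac{x-z}{R\tau}\Big),\qquad
\varphi=\tau^r\Big(\chi_1-\frac{\mathbb E_0\chi_1}{\mathbb E_0\chi_2}\chi_2\Big).
$$

Choose $c\le1/R$ in the hypothesis. Then $R\tau\le\sigma^0$, so $\mathbb E_0\chi_2\ge c_1$. We also have $\mathbb E\chi_1\ge c_1$, and $\mathbb E\chi_2\le16/R^2$ by Chebyshev's inequality. Therefore

$$
\mathbb E_0\varphi=0,\qquad\mathbb E\varphi\ge c_1\tau^r/2 .
$$

The function $\varphi$ vanishes near $z$. Since $\tau\le\sigma^0\le C$, it is bounded by $C$, as are its derivatives up to order $r$.

Now set $g=\sum_{v\in U}\log(1+\epsilon\varphi_v(\xi_v))$, omitting any coordinate with $\tau_v=0$. For small $\epsilon=\epsilon(a,A,r)$, this function satisfies A1. By independence $\mathbb E_0e^g=1$, so $p_0e^g$ is a probability density. Finally, (2) gives

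$$
\log\frac{p(X,Z)}{p_0(X,Z)}=\sum_{v\in U}\log(1+\epsilon\,\mathbb E\varphi_v)\ge c\sum_{v\in U}\tau_v^r .\qquad∎
$$

## Appendix C. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Put $n=N/K$. By Theorems 1(a) and 2, the worst-case error of $J_r^V$ lies between $c\sum_b\sigma_b^r$ and $C(\sum_b\sigma_b^r+N^{-r/2})$ for large $n$. The lower bound applies to every formula that is local at $\mu$.

In the dense case, $\sigma_b\asymp1/n$. So $\sum_b\sigma_b^r\asymp K^2n^{-r}=K^{r+2}/N^r$.

In the bounded-degree case, $\sigma_b^2\asymp(e_b+1)/n^4$, while $e_b=O(n)$ and $\sum_be_b=O(N)$. Hence

$$
cK^2n^{-2r}\le\sum_b\sigma_b^r\le C\big(K^2n^{-2r}+Kn^{-3r/2}\big).
$$

This tends to zero exactly when $Kn^{-r}=K^{r+1}/N^r$ does. ∎

*Proof of Corollary 2.* Let $\tilde g=g\cdot\chi((\theta,\eta)/R)$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $\tilde p(X,Z)=p_0(X,Z)\mathbb Ee^{\tilde g}$.

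Let $\hat{\mathcal L}$ be the supremum of the likelihood, and $\mathcal L_R$ its supremum over $\{\|(\theta,\eta)\|>R\}$. Let $\epsilon_R$ be the sum of the probabilities of this set under $p_0$ and under $p_0e^g$. Since $|e^g-e^{\tilde g}|\le e^g+1$,

$$
|p(X,Z)-\tilde p(X,Z)|\le\mathcal L_R\,\epsilon_R .
$$

Stirling's formula in (1) gives $p_0(X,Z)\ge N^{-C}\hat{\mathcal L}$ for $N\ge2$. With Jensen's inequality, we obtain

$$
\Big|\frac{p(X,Z)}{\tilde p(X,Z)}-1\Big|\le N^Ce^{\mathbb E|\tilde g|}\,\frac{\mathcal L_R}{\hat{\mathcal L}}\,\epsilon_R . \tag{16}
$$

(a) Fix $R$ so that the ball of radius $R-1$ contains the compact set. The log-likelihood is concave, and its Hessian is at most $-cN$ times the identity within distance $1$ of the maximizer. Thus $\mathcal L_R\le e^{-cN}\hat{\mathcal L}$, and (16) is exponentially small. The function $\tilde g$ satisfies A1, agrees with $g$ near $\mu$ for large $N$, and all $\nu_v\ge cN$. Theorem 1(a), applied to $\tilde g$, gives the claim.

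(b) We have $\|\mu\|\le C\log N$, and the moments of $u$ are bounded by Lemma 1. Hence $\mathbb E|\tilde g|\le\mathbb E|g|\le(\log N)^{C_1}$ for large $N$, independently of $R$. The prior $p_0$ has exponential tails in $(\theta,\eta)$. So for $R=(\log N)^{C_2}$ with $C_2$ large, (16) is $O(N^{-r})$.

For $\Lambda=(\log N)^{C_3}$ with $C_3$ large, the function $x\mapsto\tilde g(x/\Lambda)$ satisfies A1 with $A=1$. By Lemma 1, the variables $\Lambda\xi_v$, $v\in W$, satisfy the hypotheses of Lemma 2 for large $N$. This rescaling does not change the coefficients in (3). Lemma 2 therefore bounds the remaining error by $C(\Lambda N^{-\varepsilon/2})^r$. ∎
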